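# Robust Identification in the Presence of Causal Outliers: The Zeros of the Noise Filter Determine the Attainable Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study identification with bounded, persistently exciting, deterministic regressors when a fraction $\epsilon$ of the outputs carries outliers that may depend on all past innovations. The noise is a stable rational filter driven by bounded i.i.d. innovations with a density of bounded variation. For small $\epsilon$, strongly consistent identification is possible if and only if the filter has no zeros. If the filter is minimum phase with $q\ge1$ zeros of largest modulus $\rho$, the best asymptotic error lies between $\rho^{(q+o(1))/\epsilon}$ and $\rho^{(1-o(1))/\epsilon}$, and it equals $\rho^{(1+o(1))/\epsilon}$ for almost every such filter. If some zero lies outside the unit circle and none lies on it, the best error is $\epsilon^{1+o(1)}$. The lower bounds hold even when the noise model is known. The upper bounds use no prior knowledge except $\epsilon$, but we do not claim computational efficiency.

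**Key words:** System identification, Outliers, Minimum phase, Minimax bias

## 1. Introduction

A basic question in robust identification is whether the true parameters can be recovered when bad data keep arriving at a positive rate $\epsilon$. Bai [1] posed it for deterministic regressors and bounded noise coloured by an unknown FIR filter. He proposed to minimize the largest residual after discarding $k$ measurements. His convergence theorem allows $k$ proportional to the sample size, needs only a bound on $k$ as prior information, and imposes no minimum phase condition. However, the paper does not say how the outliers may depend on the noise, and its proof treats the discarded set as fixed in advance.

That dependence is decisive. When an outlier can be chosen after seeing the noise it replaces, a bias of order $\epsilon$ is in general unavoidable, and M-estimators achieve this order [4, 6, 7, 9]. When the outliers are independent of both the noise and the regressors, consistency is possible [2]. For a location parameter in independent noise, characteristic functions give consistency under arbitrary additive shifts that do not depend on the noise [8, 10, 12]. Unbounded regressors provide another route [7].

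In a dynamical setting the natural assumption is that outliers are *causal*: a fault or an attacker can react to the past but cannot foresee the next innovation. Kim and Lavaei [11] study such attacks together with independent noise. They show that convex one-stage estimators can fail to converge, and their two-stage method keeps an error term due to undetected attacks. Robust Kalman filtering is treated in [5] for corruptions at random times. For ARMA models it is well known that a moving average part spreads one outlier over all later residuals, and estimators have been designed to limit this effect [14, 15, 17]. These works do not determine the best possible error under causal outliers in coloured noise, where part of each noise sample is predictable.

In this paper we show that this error is governed by the zeros of the noise filter, for every stable rational filter and under the assumptions of Section 3. There are three regimes as $\epsilon\to0$.

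| Zeros of the noise filter | Best asymptotic error |
|---|---|
| none (white or autoregressive noise) | $0$ |
| all inside the unit circle | $\exp(-\Theta(1/\epsilon))$, and $\rho^{(1+o(1))/\epsilon}$ for almost every filter |
| some outside and none on the unit circle | $\epsilon^{1+o(1)}$ |

Consistency also fails when a zero lies on the circle. In particular, the convergence asserted in [1] cannot hold against causal outliers at a positive rate, for any estimator, once the FIR filter has two nonzero taps. On the other hand, in minimum phase noise the usual error of order $\epsilon$ can be reduced to an exponentially small one with no more prior information than [1] uses.

Our estimator borrows the use of characteristic functions from [10, 12] and its selection rule from Birgé [3]. The lower bounds start from the classical mixture construction [4, 9], which has to be made sequential and applied to a quantity that is never observed.

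Section 2 explains the three regimes on an example, and Section 3 states the model and the main theorem. The estimator is described in Section 4 and analysed in Section 5. Section 6 proves the lower bounds, and Section 7 lists what remains open.

## 2. A motivating example and problem statement

The discussion in this section is informal. Consider

$$y_i=\theta+\eta_i-\lambda\eta_{i-1}+b_i,$$

where $b_i$ is the outlier and the density $f$ of $\eta_i$ is known. The quantity $s_i=y_i-\eta_i$ is fixed before $\eta_i$ is drawn, and

$$s_i=\lambda s_{i-1}+\theta-\lambda y_{i-1}+b_i .$$

Given the past outputs, the law of $y_i$ is $f$ convolved with the conditional law of $s_i$. With unlimited data we can undo the convolution. The question is therefore how sharply the past outputs determine $s_i$.

If $\lambda=0$, then $s_i=\theta$ at most times, and $\theta$ can be found exactly. If $0<|\lambda|<1$, an outlier of random size makes $s_i$ uncertain, and the uncertainty then shrinks by the factor $|\lambda|$ at each step. One outlier every $1/\epsilon$ steps keeps it above $|\lambda|^{1/\epsilon}$, which hides smaller changes of $\theta$. If $|\lambda|>1$, the uncertainty persists without any outliers. A change $\delta$ in $\theta$ can then be hidden by outliers of frequency about $\delta$.

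The problem is to prove these statements for general filters, and to reach the resulting accuracy without knowing the filter or $f$.

## 3. System description

The system is

$$y_i=\phi_i^T\theta+v_i+b_i,\qquad v_i=\sum_{j\ge0}\alpha_j\eta_{i-j},\qquad i=1,2,\dots, \tag{3.1}$$

with unknown $\theta\in R^m$. The noise filter is

$$H(z)=\sum_{j\ge0}\alpha_jz^{-j}=\frac{A(z)}{D(z)},\qquad A(z)=\prod_{l=1}^q(1-\lambda_lz^{-1}),\quad\lambda_l\ne0 .$$

Here $A$ and $D$ are real polynomials in $z^{-1}$, and $D$ has degree $p$ and constant term $1$. Thus $\alpha_0=1$. We call $\lambda_1,\dots,\lambda_q$ the zeros of $H$ and put $\rho=\max_l|\lambda_l|$, with $\rho=0$ if $q=0$. Let $g_0,g_1,\dots$ be the coefficients of $1/H$ in powers of $z^{-1}$, with $g_j=0$ for $j<0$.

**ASSUMPTION 3.1.**

- *The zeros of $D$ lie in $|z|<1$, and none of them is a zero of $A$.*
- *The $\eta_i$ are i.i.d. and bounded, with a density $f$ of finite total variation $V$.*
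- *The $\phi_i$ are deterministic and bounded. With $\bar\phi_i^T=(\phi_i^T,1)$, there are $\beta>0$ and $l_0$ such that $l_0^{-1}\sum_{i=i_0+1}^{i_0+l_0}\bar\phi_i\bar\phi_i^T\ge\beta^2I$ for all $i_0\ge0$.*

The second condition includes uniform noise. It gives $f\le V$ and $\int|f(x-h)-f(x)|\,dx\le V|h|$. The excitation condition is that of [1]. It implies that, for all $e\in R^m$ and $x\in R$, any $l_0$ consecutive times contain an $i$ with

$$|\phi_i^Te-x|\ge\beta\|e\|. \tag{3.2}$$

**DEFINITION 3.1.** Let $k(n)=\#\{i\le n:b_i\ne0\}$. The outliers are *causal of rate* $\epsilon$ if $\limsup k(n)/n\le\epsilon$ almost surely and there is a filtration $(\mathcal F_i)$ with the following properties: $\eta_j$ is $\mathcal F_i$-measurable for $j\le i$, $\eta_i$ is independent of $\mathcal F_{i-1}$, and $b_i$ is $\mathcal F_{i-1}$-measurable.

The times and sizes of the outliers may thus depend on $\theta$, the whole regressor sequence, the past innovations and auxiliary random numbers.

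**DEFINITION 3.2.** $B(\epsilon)$ is the infimum of all $r$ for which some estimator satisfies $\limsup_n\|\hat\theta_n-\theta\|\le r$ almost surely, for every $\theta$ and all causal outliers of rate $\epsilon$. The estimator may depend on $H$, $f$, $\epsilon$ and the regressors.

**THEOREM 3.1.** *Under Assumption 3.1, the following hold for all sufficiently small $\epsilon>0$.*

*(a) If $q=0$, there is a strongly consistent estimator, so $B(\epsilon)=0$.*

*(b) If $0<\rho<1$, then*

$$\rho^{(q+o(1))/\epsilon}\le B(\epsilon)\le\rho^{(1-o(1))/\epsilon}.$$

*If also $|g_j|^{1/j}\to\rho$, then $B(\epsilon)=\rho^{(1+o(1))/\epsilon}$. For each $D$ and $q$, this condition holds for Lebesgue almost every $A$ with $0<\rho<1$.*

*(c) If $\rho>1$ and no zero lies on the unit circle, then*

$$\frac{\epsilon}{C\log^2(1/\epsilon)}\le B(\epsilon)\le C\epsilon .$$

*(d) If a zero lies on the unit circle, then $\epsilon^{q+3}/2\le B(\epsilon)\le C\epsilon$.*

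*All upper bounds are attained by estimators that use only the data and $\epsilon$.*

The noise filter $0.6-0.3z^{-1}+0.1z^{-2}$ simulated in [1] has $\rho=6^{-1/2}$, so $B(\epsilon)\le6^{-(1-o(1))/(2\epsilon)}$. Reversing its coefficients changes neither the spectrum nor the marginal law of the noise, but gives $B(\epsilon)=\epsilon^{1+o(1)}$.

Throughout, $C$ and $\kappa\in(0,1)$ denote constants that may change from line to line. They depend on $H$, $f$ and the regressors, but not on $\theta$, $\epsilon$, $n$ or the outliers. We identify filters with their coefficient sequences and write $*$ for convolution. "Eventually" means almost surely for all large $n$.

## 4. Algorithm

Put

$$\gamma=1/\log(1/\epsilon),\qquad L=\lfloor(1-\gamma)/\epsilon\rfloor,\qquad\chi(x)=\exp(\sqrt{-1}\,x),$$

and choose a mesh $0<\mu\le\epsilon^2$. The default is $\mu=e^{-L^2}$.

**Step 1.** Let $(\tilde\theta_n,\tilde x_n)$ minimize $\sum_{i\le n}\sqrt{1+(y_i-\phi_i^T\vartheta-x)^2}$ over $(\vartheta,x)$.

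**Step 2.** A *candidate* is a pair $c=(w,\vartheta)$. The filter $w=(w_0,\dots,w_{L-1})$ has $w_0=1$ and its other entries in $\mu Z\cap[-L,L]$. The parameter $\vartheta\in\mu Z^m$ satisfies $\|\vartheta-\tilde\theta_n\|\le\epsilon/\gamma$. Define

$$\operatorname{dist}(c,c')=\max\{\|w-w'\|_\infty,\|\vartheta-\vartheta'\|\},\qquad r_i(c)=\sum_{j<L}w_j(y_{i-j}-\phi_{i-j}^T\vartheta).$$

**Step 3.** For distinct candidates $c,c'$, let $I$ be the set of $i\in[L,n]$ such that

$$|y_j-\phi_j^T\vartheta|\le L\quad\text{and}\quad|y_j-\phi_j^T\vartheta'|\le L\qquad\text{for all }i-L<j<i .$$

Put $T=L^4/\operatorname{dist}(c,c')$. Say that $c$ *beats* $c'$ if

$$\Big|\sum_{i\in I}\chi(t\,r_i(c))\Big|>\Big|\sum_{i\in I}\chi(t\,r_i(c'))\Big|$$

on a set of $t\in[0,T]$ of measure greater than $T/2$.

**Step 4.** The *radius* of $c$ is the largest distance from $c$ to a candidate that it does not beat. Choose a candidate $\hat c=(\hat w,\hat\theta_n)$ of smallest radius, and output $\hat\theta_n$.

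Two candidates cannot beat each other. Hence, for every candidate $c$,

$$\operatorname{dist}(\hat c,c)\le\operatorname{radius}(c). \tag{4.1}$$

The number of candidates stays bounded as $n$ grows, but it is at least exponential in $1/\epsilon$. The algorithm is meant to establish what accuracy is attainable.

## 5. Convergence results

We use the following law of large numbers. Let $X_i=\sum_{j\ge0}e_j\eta_{i-j}$ with exponentially decaying $e_j$, and let the functions $G_i$ be uniformly bounded and uniformly Lipschitz. Then

$$\frac1n\sum_{i\le n}\big(G_i(X_i)-EG_i(X_i)\big)\to0\quad\text{almost surely}. \tag{5.1}$$

Indeed, the covariances decay exponentially, so the variance is $O(1/n)$. Chebyshev's inequality along the squares and boundedness of the terms give (5.1).

**LEMMA 5.1.** *Under Assumption 3.1 and for small $\epsilon$, $\limsup\|\tilde\theta_n-\theta\|\le C\epsilon$ almost surely.*

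*Proof.* Let $\psi(x)=x/\sqrt{1+x^2}$, and choose $x_0$ with $E\psi(v_i-x_0)=0$. The function $\psi$ is bounded, and $\psi'$ is bounded away from zero on bounded sets. For a unit vector $e\in R^{m+1}$ and $0<r\le1$, the derivative of the cost at $(\theta,x_0)+re$ in the direction $e$ is therefore at least

$$-\sum_{i\le n}\psi(v_i-x_0)\bar\phi_i^Te+\frac rC\sum_{i\le n}(\bar\phi_i^Te)^2-Ck(n).$$

By (5.1), the first sum is $o(n)$ uniformly in $e$. By excitation, the whole expression is eventually positive for all $e$ when $r$ is a large enough constant multiple of $\epsilon$. Convexity puts the minimizer within distance $r$ of $(\theta,x_0)$. ∎

For the rest of this section let $\rho<1$, so that $g$ decays exponentially. Set $b_j=0$ for $j\le0$, and define

$$\xi_i=\sum_{j<L}g_jb_{i-j},\qquad\sigma=\mu+\sum_{j\ge L}|g_j|,\qquad\nu=2^{-q-2}.$$

The sequence $\xi$ is the trace left by the outliers after whitening. The next lemma says that it cannot stay long at any nonzero scale.

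**LEMMA 5.2.** *If $n\ge L$ and $k(n)\le2\epsilon n$, then for every $a>0$ the set $\Lambda=\{i\le n:a\le|\xi_i|\le L^8a\}$ has at most $CL^{-\nu}n$ elements.*

*Proof.* Since $A*g=D$, the convolution of $A$ with $(g_0,\dots,g_{L-1})$ has at most $p+q+1$ nonzero terms. So $(A*\xi)_i=0$ except at $(p+q+1)k(n)$ times at most. Cut $[1,n]$ into blocks of length $\lceil\sqrt L\rceil$. The blocks containing an exceptional time, together with the last block, cover at most $CL^{-1/2}n$ times. On every other block $A*\xi=0$. This finishes the proof if $q=0$.

Let $q\ge1$ and fix such a block. Choose $d\le C\log L$ with $(1+\rho^d)^q-1<L^{-8}$. Let $S$ be the forward shift. For integers $d_1,\dots,d_q\ge d$, the operator $\prod_l(S^{d_l}-\lambda_l^{d_l})$ is a multiple of $\prod_l(S-\lambda_l)$, so it annihilates $\xi$ within the block. Consider a cube

$$Q=\Big\{j+\sum_{l\in U}d_l:\ U\subseteq\{1,\dots,q\}\Big\}$$

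in the block. Expanding the operator gives

$$|\xi_{j+d_1+\dots+d_q}|\le\big((1+\rho^d)^q-1\big)\max_{i\in Q}|\xi_i| .$$

Hence $\Lambda$ contains no such cube.

We now use the argument of Szemerédi's cube lemma [16]. Suppose that $E\subseteq\{1,\dots,K\}$ has density $\omega$ and at least two elements. Counting differences gives a $d'\ge1$ for which $\{j\in E:j+d'\in E\}$ has density at least $\omega^2/4$. Iterating $q$ times shows that $E$ contains a cube if $\omega\ge4K^{-2^{-q}}$.

Apply this to each residue class modulo $d$ in the block, where $K\ge\sqrt L/(C\log L)$. The density of $\Lambda$ in each class is at most $CL^{-\nu}$. ∎

Let $c^*=(w^*,\vartheta^*)$ be a grid point nearest to $((g_j)_{j<L},\theta)$. By Lemma 5.1, eventually $c^*$ is a candidate and every candidate has $\|\vartheta-\theta\|\le1$. Thus all candidates lie in a fixed finite set. Fix a member $c$ of this set with

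$$\Delta:=\operatorname{dist}(c,c^*)\ge L^8\sigma .$$

The difference of the two residuals is

$$x_i:=r_i(c)-r_i(c^*)=\sum_{j=1}^{L-1}(w_j-w_j^*)(y_{i-j}-\phi_{i-j}^T\vartheta^*)+\sum_{j<L}w_j\phi_{i-j}^T(\vartheta^*-\vartheta). \tag{5.2}$$

Call a time $i\ge L$ *clean* if $b_j=0$ for all $i-L<j\le i$.

**LEMMA 5.3.** *Eventually there are at least $\gamma^2n^2/C$ ordered pairs of clean times $i,j\le n$ with $|x_i-x_j|>\Delta/L^3$.*

*Proof.* Let $J$ be a constant, to be chosen below, and cut time into blocks of length $l_1=l_0+J$. The times made unclean by one outlier meet blocks of total length at most $L+2l_1$. Since $\epsilon L\le1-\gamma$, blocks consisting of clean times eventually cover at least $\gamma n/2$ times. It therefore suffices to show that eventually, for every real $x$, at least $\gamma n/C$ clean times satisfy $|x_i-x|>\Delta/L^3$.

Let $x_i^0$ be the value of (5.2) when $b\equiv0$. It equals $x_i$ at clean times.

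*Case 1: $\|w-w^*\|_\infty\ge\Delta/L^2$.* Up to a bounded deterministic term, $x_i^0=(e*\eta)_i$ with $e=(w-w^*)*\alpha$. Since $w-w^*=e*g$, some coefficient of $e$ has modulus at least $\Delta/(CL^2)$. Thus $x_i^0$ has a density bounded by $CL^2/\Delta$.

Choose finitely many Lipschitz functions with values in $[0,1]$, each supported on an interval of length $6\Delta/L^3$. Choose them so that every interval of length $2\Delta/L^3$ meeting the range of the $x_i^0$ lies in a set where one of them equals $1$. By (5.1), eventually each such interval contains $x_i^0$ for at most $Cn/L$ times. This proves the claim, because $1/L=o(\gamma)$.

*Case 2: $\|w-w^*\|_\infty<\Delta/L^2$.* Now $\Delta=\|\vartheta-\vartheta^*\|\le2$, and (5.2) gives

$$x_i^0=\sum_{j<L}g_j\phi_{i-j}^T(\vartheta^*-\vartheta)+O(\Delta/L).$$

The filters $\alpha$ and $g$ are summable and inverse to each other. We can therefore fix $J$ so that, for large $L$,

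$$\Big|\sum_{l<J}\alpha_lx_{i-l}^0-\phi_i^T(\vartheta^*-\vartheta)\Big|\le\beta\Delta/2 .$$

Suppose that $|x_i-x|\le\Delta/L^3$ throughout a clean block. Then at its last $l_0$ times,

$$\Big|\phi_i^T(\vartheta^*-\vartheta)-x\sum_{l<J}\alpha_l\Big|<\beta\Delta,$$

contrary to (3.2). So every clean block contains a time of the required kind. ∎

**THEOREM 5.1.** *Let Assumption 3.1 hold with $\rho<1$. There is an $\epsilon_0>0$, independent of $\mu$ and $\theta$, such that for $\epsilon\le\epsilon_0$ and all causal outliers of rate $\epsilon$,*

$$\limsup_n\|\hat\theta_n-\theta\|\le L^9\sigma\quad\text{almost surely}.$$

*Proof.* We show that $c^*$ eventually beats $c$. There are finitely many $c$, so the radius of $c^*$ is then eventually at most $L^8\sigma$. The theorem follows from (4.1) and $\|\vartheta^*-\theta\|\le\sqrt m\,\mu$.

Let $I$ and $T=L^4/\Delta$ be as in Step 3 for the pair $c,c^*$. For small $\epsilon$, all clean times up to $n$ belong to $I$. Write

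$$r_i(c)=\eta_i+s_i,\qquad r_i(c^*)=\eta_i+s_i^*,$$

and put

$$Z(t)=\frac1n\sum_{i\in I}\chi(ts_i),\qquad Z^*(t)=\frac1n\sum_{i\in I}\chi(ts_i^*).$$

Because $w_0=w_0^*=1$, the variables $s_i$ and $s_i^*$ are $\mathcal F_{i-1}$-measurable. So is the condition defining $I$. With $\hat f(t)=E\chi(t\eta_i)$, the strong law for bounded martingale differences gives

$$\frac1n\sum_{i\in I}\chi(t\,r_i(c))-\hat f(t)Z(t)\to0$$

almost surely for each $t$, and likewise for $c^*$. By Fubini's theorem, almost surely this holds for almost every $t$.

Since $\eta_i$ is bounded, $\hat f$ is analytic and its zeros are isolated. After division by $\hat f$, the convergence therefore holds in measure on $[0,T]$. It now suffices to prove that eventually

$$|Z^*(t)|-|Z(t)|\ge\gamma^2/C \tag{5.3}$$

on at least $65\%$ of $[0,T]$.

For $i\in I$, the identity $g*v=\eta$ and (5.2) give

$$|s_i^*-\xi_i|\le CL^2\sigma\le\Delta/L^5,\qquad|s_i-s_i^*|=|x_i|\le CL^2\Delta . \tag{5.4}$$

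Call $i\in I$ *small* if $|\xi_i|\le\Delta/L^5$, and *large* if $|\xi_i|\ge L^3\Delta$. By Lemma 5.2, the remaining times contribute at most $CL^{-\nu}$ to $Z$ and to $Z^*$.

*Large times.* Let $Z_{\rm lg}$ be their contribution to $Z$. Then

$$\frac1T\int_0^T|Z_{\rm lg}(t)|^2dt\le\frac1{n^2}\sum_{i,j\text{ large}}\min\Big\{1,\frac1{T|s_i-s_j|}\Big\}.$$

If $|s_i-s_j|>\Delta$, the summand is at most $L^{-4}$. Otherwise (5.4) puts $|\xi_j|$ within a factor $2$ of $|\xi_i|$. By Lemma 5.2, for each $i$ this happens for at most $CL^{-\nu}n$ indices $j$. The integral is thus at most $CL^{-\nu}$, and the same holds for $Z^*$. By Markov's inequality, both contributions are at most $CL^{-\nu/2}$ outside $5\%$ of $[0,T]$.

*Small times.* Let their number be $\omega n$, and put $X(t)=n^{-1}\sum_{i\text{ small}}\chi(tx_i)$. By (5.4), $T|s_i^*|\le2/L$ at these times. They therefore contribute $\omega+O(1/L)$ to $Z^*$ and $X(t)+O(1/L)$ to $Z$. Moreover,

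$$2(\omega-|X(t)|)\ge\omega^2-|X(t)|^2=\frac1{n^2}\sum_{i,j\text{ small}}\big(1-\cos t(x_i-x_j)\big).$$

Clean times have $\xi_i=0$, so they are small. Each pair in Lemma 5.3 has $T|x_i-x_j|>L$. For such a pair, $\cos t(x_i-x_j)>0.9$ on a fraction of $[0,T]$ that is at most

$$\arccos(0.9)/\pi+O(1/L)\le0.15 .$$

By Markov's inequality, on at least $70\%$ of $[0,T]$ at least half of these pairs have cosine at most $0.9$. There $\omega-|X(t)|\ge\gamma^2/C$.

Since $L^{-\nu/2}=o(\gamma^2)$, these estimates give (5.3). ∎

*Proof of the upper bounds in Theorem 3.1.* Lemma 5.1 gives those in (c) and (d). In (b), take $\mu=e^{-L^2}$. Then $\sigma\le CL^q\rho^L$ and $L=(1-o(1))/\epsilon$, so Theorem 5.1 gives the bound.

In (a), $g=D$, so $\sigma=\mu$ once $L>p$. The estimate $\hat\theta_n^{(j)}$ with $\mu=2^{-j}L^{-9}$ has asymptotic error at most $2^{-j}$. Following Lepski [13], let $j_n$ be the largest $j\le n$ such that

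$$\|\hat\theta_n^{(l)}-\hat\theta_n^{(l')}\|\le2^{2-l}\qquad\text{for all }1\le l<l'\le j .$$

Then $j_n\to\infty$ almost surely. The asymptotic error of $\hat\theta_n^{(j_n)}$ is at most $5\cdot2^{-l}$ for every $l$, and hence is zero. ∎

The user need not know whether the filter is minimum phase. Step 2 and Lemma 5.1 show that the default $\hat\theta_n$ has asymptotic error at most $2\epsilon\log(1/\epsilon)$ for every filter. This one estimator therefore attains both the upper bound in (b) and the order $\epsilon^{1+o(1)}$ in (c).

## 6. Lower bounds

Fix $\theta$ and $\theta'$ with $\|\theta-\theta'\|=\delta$, where $\delta$ is small. We construct causal outliers for each parameter so that the entire output sequences have the same law. If both have rate $\epsilon$, then $B(\epsilon)\ge\delta/2$.

For measures, $\|\cdot\|$ denotes the total variation norm, and $\mathrm{TV}(\pi,\pi')=\|\pi-\pi'\|/2$. For probability measures $\pi,\pi^\circ$ and numbers $P,P^\circ\ge0$, the triangle inequality gives

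$$P\,\mathrm{TV}(\pi,\pi^\circ)\le\|P\pi-P^\circ\pi^\circ\|. \tag{6.1}$$

### 6.1. Making two systems indistinguishable

In this section $s_i=y_i-\eta_i$. One causal outlier can *overwrite* $s_i$ with any value determined before time $i$.

Time will be divided into epochs of length at most $M$. Within an epoch we number the times $1,2,\dots$. Let $N=\lceil C_0\log(1/\delta)\rceil$ for a large constant $C_0$, and fix a set $R$ with

$$\{1,\dots,N\}\subseteq R\subseteq\{1,\dots,M\}.$$

The *reference strategy* overwrites $s_j$ with a fresh variable $u_j$ of density $f$ when $j\in R$, and does nothing otherwise. Under either parameter it produces

$$y_j=\begin{cases}\eta_j+u_j,&j\in R,\\[2pt]\phi_j^T\theta+\sum_{l=1}^j\alpha_{j-l}\eta_l+o_j,&j\notin R.\end{cases} \tag{6.2}$$

The offset $o_j$ is the effect of the innovations before the epoch, plus $\phi_j^T(\theta'-\theta)$ when the parameter is $\theta'$. It is independent of the innovations and the $u_j$ within the epoch. Since $j>N$ and $H$ is stable, $|o_j|\le C\delta$. We set $o_j=0$ for $j\in R$ and for $j\le0$.

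Fix $i\notin R$ and write $Y=(y_1,\dots,y_{i-1})$. For a deterministic offset sequence $o$, let $P_i^o(Y)$ be the density of $Y$ under (6.2), and let $\pi_i^o(\cdot\mid Y)$ be the conditional law of $s_i$. We seek a probability kernel $\pi_i^\circ(\cdot\mid Y)$, not depending on $o$, and a number $\tau_i$ such that

$$\int P_i^o\,\mathrm{TV}(\pi_i^o,\pi_i^\circ)\,dY\le\tau_i\qquad\text{whenever }\max_j|o_j|\le C\delta . \tag{6.3}$$

The kernel may depend on the starting time of the epoch.

**LEMMA 6.1.** *Suppose that (6.3) holds for every starting time, and that $\tau=\sum_{i\notin R}\tau_i\le1/8$. Then there are causal outliers for $\theta$ and for $\theta'$ that give the same law to the output sequence, and both have rate*

$$\frac{|R|+1}{(1-4\tau)M}.$$

*Proof.* We show by induction that the *history*, consisting of the outputs and the epoch boundaries, has the same law under both parameters. Condition on the history at the start of an epoch.

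Let $P_i$ and $\pi_i$ be the density of $Y$ and the conditional law of $s_i$ that would result from the reference strategy under $\theta$. Define $P_i'$ and $\pi_i'$ likewise under $\theta'$, and put $a_i=\mathrm{TV}(\pi_i,\pi_i')$. For $i\in R$ we have $a_i=0$. For $i\notin R$, both joint laws of $(Y,s_i)$ are mixtures over $o$ of the laws in (6.3). Convexity and the triangle inequality give

$$\int\min(P_i,P_i')\,a_i\,dY\le2\tau_i . \tag{6.4}$$

At step $i$, the actual strategy under $\theta$ is the following.

1. With probability $a_i/(1+a_i)$, overwrite $s_i$ with a draw from $(\pi_i'-\pi_i)^+/a_i$, and end the epoch after this step.
2. Otherwise follow the reference strategy. After seeing $y_i$, continue the epoch with probability $\min\{1,(f*\pi_i')(y_i)/(f*\pi_i)(y_i)\}$, and end it otherwise.

The epoch ends after step $M$ in any case, and a new one starts whenever an epoch ends. Under $\theta'$, exchange the primed and unprimed objects. Both strategies are causal.

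Given the innovations and the $u_j$, the probability that the epoch survives to step $i$ is a function of $Y$ alone. Conditioning on survival therefore does not change the reference law of $s_i$ given $Y$. The actual conditional law of $s_i$ is consequently

$$\frac{\pi_i+(\pi_i'-\pi_i)^+}{1+a_i}=\frac{\max(\pi_i,\pi_i')}{1+a_i},$$

and the law of $y_i$ is its convolution with $f$. The conditional density of observing $y_i$ and continuing is

$$\frac{\min\{(f*\pi_i)(y_i),(f*\pi_i')(y_i)\}}{1+a_i}. \tag{6.5}$$

Both expressions are symmetric in the two parameters. This completes the induction.

By (6.5), the density of $Y$ on the event of survival to step $i$ is at most $\min(P_i,P_i')$. The conditional probability of ending early at that step is at most $1-(1-a_i)/(1+a_i)\le2a_i$. By (6.4), each epoch reaches length $M$ with probability at least $1-4\tau$, given the preceding history. Each epoch uses at most $|R|+1$ outliers. The strong law for bounded martingale differences, applied to the epoch lengths, gives the stated rate. ∎

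**LEMMA 6.2.** *Let $i\notin R$, and suppose that $h_1,\dots,h_i$ satisfy*

$$h_i=0,\qquad\sum_{l=1}^j\alpha_{j-l}h_l=o_j\quad(j\le i,\ j\notin R). \tag{6.6}$$

*Then $(Y,s_i)$ under the offset $o$ is obtained from the variables $\tilde\eta_j=\eta_j+h_j$ and $\tilde u_j=u_j-h_j$ by the formulas for zero offset. If $\pi_i^\circ$ is the conditional law for zero offset, the integral in (6.3) is at most $2V\|h\|_1$.*

*Proof.* Substitution in (6.2) gives the first assertion for $Y$, and $h_i=0$ gives it for $s_i$. The laws of $(\tilde\eta,\tilde u)$ and $(\eta,u)$ differ in norm by at most $2V\|h\|_1$. The same bound therefore holds for the two laws of $(Y,s_i)$. Now apply (6.1). ∎

### 6.2. Minimum phase filters

**THEOREM 6.1.** *Let Assumption 3.1 hold with $0<\rho<1$. Put $q_0=1$ if $|g_j|^{1/j}\to\rho$, and $q_0=q$ otherwise. Then $B(\epsilon)\ge\rho^{(q_0+o(1))/\epsilon}$.*

*Proof.* Fix $\zeta>0$; constants may now depend on $\zeta$. There is a $j_0$ such that

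$$\max_{j\le l<j+q_0}|g_l|\ge\rho^{(1+\zeta)j}\qquad(j\ge j_0). \tag{6.7}$$

This is immediate if $|g_j|^{1/j}\to\rho$. In general, take a zero $\lambda$ with $|\lambda|=\rho$, and apply the filter $A(z)/(1-\lambda z^{-1})$ to $g$. For $j\ge p$ the result is $D(\lambda)\lambda^j$, where $D(\lambda)\ne0$. This number is a fixed linear combination of $q$ consecutive terms of $g$, which proves (6.7).

Take

$$K=\lceil(1+\zeta)q_0/\epsilon\rceil,\qquad M=K^3,\qquad\delta=K^{-7}\rho^{(1+\zeta)K}.$$

Then $N\le CK$. Let $R$ consist of $1,\dots,N$ and the times $lK+1,\dots,lK+q_0$ for $0\le l<K^2$.

For $i\notin R$, choose $l\ge0$ with $j_0\le i-lK-q_0<j_0+K$. By (6.7), some $r\in\{lK+1,\dots,lK+q_0\}$ has

$$|g_{i-r}|\ge\rho^{(1+\zeta)K}/C .$$

Put $\bar h=g*o$, so that $|\bar h_j|\le C\delta$, and define

$$h_j=\bar h_j-\bar h_i\,\frac{g_{j-r}}{g_{i-r}} .$$

Then $h_i=0$, and $\alpha*h$ differs from $o$ only at the time $r\in R$. So (6.6) holds, and Lemma 6.2 gives

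$$\tau\le CM^2\delta\rho^{-(1+\zeta)K}\le C/K .$$

The rate in Lemma 6.1 is $(q_0/K)(1+O(1/K))$, which is below $\epsilon$ for small $\epsilon$. Hence $B(\epsilon)\ge\delta/2$, and

$$\limsup_{\epsilon\to0}\ \epsilon\log(1/B(\epsilon))\le(1+\zeta)^2q_0\log(1/\rho).$$

Let $\zeta\to0$. ∎

**LEMMA 6.3.** *For fixed $D$ and $q\ge1$, almost every $A$ with $0<\rho<1$ satisfies $|g_j|^{1/j}\to\rho$.*

*Proof.* Almost every such $A$ has simple zeros, none shared with $D$, and the modulus $\rho$ is attained only by one real zero or one conjugate pair. Near such an $A$, the real zeros and the moduli and arguments of the pairs are smooth coordinates. For $j>p$ we have $g_j=\sum_lK_l\lambda_l^j$, with nonzero coefficients $K_l$ that are smooth in these coordinates.

For a dominant real zero the claim follows at once. For a dominant pair $\rho\chi(\pm\omega)$,

$$g_j=\rho^j\big(2|K_1|\cos(j\omega+\arg K_1)+O(\kappa^j)\big).$$

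Fix the other coordinates and restrict $\omega$ to a small compact interval. For large $j$ the phase has derivative between $j/2$ and $2j$. The set where the cosine has modulus below $j^{-2}$ thus has measure $O(j^{-2})$. The Borel–Cantelli lemma and Fubini's theorem finish the proof. ∎

### 6.3. Filters with a zero on or outside the unit circle

**THEOREM 6.2.** *Let Assumption 3.1 hold with $\rho\ge1$, and let $\epsilon$ be small. Then $B(\epsilon)\ge\epsilon^{q+3}/2$. If no zero lies on the unit circle, then $B(\epsilon)\ge\epsilon/(C\log^2(1/\epsilon))$.*

*Proof.* Take $R=\{1,\dots,N\}$ and $M=\lceil4N/\epsilon\rceil$. By Lemma 6.1, it suffices to obtain $\tau\le1/8$. Fix $i>N$, and extend $o$ by zero outside $(N,i]$.

*Solving (6.6).* We first solve $A*\bar h=D*o$ on $(-\infty,i]$ by inverting the factors of $A$. A factor with $|\lambda_l|\ne1$ has a two-sided inverse that decays exponentially. After applying these inverses, the sequence is $O(\delta)$ and decays exponentially at $-\infty$. A factor with $|\lambda_l|=1$ is then inverted by summing from $-\infty$. This preserves the decay and multiplies the bound on $(-\infty,i]$ by at most $CM$.

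Taking real parts, we obtain $\alpha*\bar h=o$ on $(-\infty,i]$, with $|\bar h_l|\le C\Gamma\delta$. Here $\Gamma=1$ if there is no zero on the circle, and $\Gamma=M^q$ otherwise.

Choose a zero $\lambda$ with $|\lambda|\ge1$. The sequence $\operatorname{Re}\lambda^{l-i}$ is bounded by $1$ for $l\le i$, and it is annihilated by $H$. Subtracting $\bar h_i$ times this sequence, we may assume that $\bar h_i=0$.

It remains to remove the terms with $l\le0$. Write $\alpha_j=e_1^TF^{j-1}e_2$ for $j\ge1$, with a stable matrix $F$ of order $n_F\le N$. The terms with $l\le N$ affect later outputs only through the vector $\sum_{l\le N}F^{N-l}e_2\bar h_l$. This vector has norm at most $C\Gamma\delta$. By the Cayley–Hamilton theorem, it is a combination of $e_2,Fe_2,\dots,F^{n_F-1}e_2$ with coefficients of the same order. Replace the terms with $l\le N$ by these coefficients, placed at the times $N,N-1,\dots,N-n_F+1$. The result solves (6.6), and

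$$\max_l|h_l|\le C\Gamma\delta . \tag{6.8}$$

Lemma 6.2 now gives $\tau\le CM^{q+2}\delta$. This tends to zero for $\delta=\epsilon^{q+3}$, which proves the first assertion.

*A sharper bound on $\tau_i$.* Suppose that no zero lies on the circle. The idea is that $Y$ almost determines all innovations except those near the two ends of $[1,i]$.

We use the variables $\tilde\eta_1,\dots,\tilde\eta_{i-1},\tilde u_1,\dots,\tilde u_N$ of Lemma 6.2. Their density is

$$\prod_jf(\tilde\eta_j-h_j)\prod_jf(\tilde u_j+h_j).$$

The change of variables to $(Y,X)$, where $X=(\tilde\eta_1,\dots,\tilde\eta_N)$, is affine with Jacobian of modulus one. It does not depend on $o$, and neither does the expression for $s_i$ in terms of $(Y,X)$.

Call $\tilde\eta_j$ a *middle* variable if $3N<j<i-N$. Call the remaining variables *outer*; there are at most $5N$ of them. Put $n_0=N+p+1$, and let $\eta^\#$ equal $\tilde\eta$ on $[n_0,i-1]$ and zero elsewhere. For $n_0+q\le l<i$,

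$$(A*\eta^\#)_l=\big(D*(y-\phi^T\theta)\big)_l,$$

which is a function of $Y$. The other nonzero terms of $A*\eta^\#$ have indices in $[n_0,n_0+q)\cup[i,i+q)$ and involve only outer variables. Apply the exponentially decaying two-sided inverse of $A$. For each middle index this gives

$$\tilde\eta_j=\hat\eta_j(Y)+z_j,$$

where $z_j$ is a function of the outer variables alone. When those variables lie in the support of $f$,

$$\sum_{j\text{ middle}}|z_j|\le C\kappa^N . \tag{6.9}$$

Write the density as $U^hW^h$, where $U^h$ collects the outer factors and $W^h$ the middle ones. Let $U^0$ be $U^h$ with $h=0$, and put

$$\hat W^h(Y)=\prod_{j\text{ middle}}f(\hat\eta_j(Y)-h_j).$$

Take $\pi_i^\circ(\cdot\mid Y)$ to be the law of $s_i$ when $X$ has density proportional to $U^0(Y,X)$. The normalizing integral is finite, because $U^0$ is bounded and has bounded support in $X$. Where the integral vanishes, choose the kernel arbitrarily. This kernel does not depend on $o$.

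Since $\hat W^h$ does not depend on $X$, (6.1) bounds the integral in (6.3) by

$$\int|U^hW^h-U^0\hat W^h|\le\int|U^h-U^0|\,W^h+\int U^0\,|W^h-\hat W^h| .$$

Evaluate the right side in the variables $(\tilde\eta,\tilde u)$. The first term is at most $CN\delta$ by (6.8). For fixed outer variables, $\hat W^h$ is the translate of $W^h$ by $(z_j)$, so the second term is at most $C\kappa^N$ by (6.9). For large $C_0$ we have $\kappa^N\le\delta$. Therefore

$$\tau\le CMN\delta\le C\,\frac{\delta\log^2(1/\delta)}{\epsilon}.$$

This is at most $1/8$ when $\delta$ is a small enough constant multiple of $\epsilon/\log^2(1/\epsilon)$. ∎

Theorems 6.1 and 6.2, Lemma 6.3 and the upper bounds of Section 5 together prove Theorem 3.1.

## 7. Concluding remarks

Under causal outliers, the order of the attainable accuracy is set by the zeros of the noise filter, and the poles do not enter. In minimum phase noise, the error is the fraction of an outlier that survives the whitening filter until the next outlier arrives. For almost every filter this description is exact in the exponent, and ignorance of the filter and of the noise law does not change that exponent.

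Several questions remain open. We have not determined the exponent for the exceptional minimum phase filters, the power of $\epsilon$ when a zero lies on the unit circle, or the logarithmic factor in Theorem 3.1(c). The lower bounds let the outliers depend on past innovations, which for a nonminimum phase filter may be more informative than past outputs. Finally, our results take $n\to\infty$ first and assume deterministic regressors. Finite sample bounds, closed loop data and an algorithm polynomial in $1/\epsilon$ are not covered.

## References

1. Bai, E.-W. (2002), An optimization based robust identification algorithm in the presence of outliers, *Journal of Global Optimization* 23, 195–211.
2. Bhatia, K., P. Jain, P. Kamalaruban and P. Kar (2017), Consistent robust regression, *Advances in Neural Information Processing Systems* 30.
3. Birgé, L. (2006), Model selection via testing: an alternative to (penalized) maximum likelihood estimators, *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 42, 273–325.
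4. Chen, M., C. Gao and Z. Ren (2018), Robust covariance and scatter matrix estimation under Huber's contamination model, *Annals of Statistics* 46, 1932–1960.
5. Chen, S., F. Koehler, A. Moitra and M. Yau (2021), Kalman filtering with adversarial corruptions, arXiv:2111.06395.
6. Dalalyan, A. and P. Thompson (2019), Outlier-robust estimation of a sparse linear model using $\ell_1$-penalized Huber's M-estimator, *Advances in Neural Information Processing Systems* 32.
7. Diakonikolas, I., C. Gao, D. M. Kane, A. Pensia and D. Xie (2026), Robust regression with adaptive contamination in response: optimal rates and computational barriers, arXiv:2604.04228.
8. Diakonikolas, I., G. Iakovidis, D. M. Kane and S. Liu (2026), Sample complexity bounds for robust mean estimation with mean-shift contamination, arXiv:2602.22130.
9. Huber, P. J. (1964), Robust estimation of a location parameter, *Annals of Mathematical Statistics* 35, 73–101.
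10. Jin, J. and T. T. Cai (2007), Estimating the null and the proportion of nonnull effects in large-scale multiple comparisons, *Journal of the American Statistical Association* 102, 495–506.
11. Kim, J. and J. Lavaei (2026), System identification under noise and attack regimes: agnostic and composite robustness, arXiv:2602.07288.
12. Kotekal, S. and C. Gao (2024), Optimal estimation of the null distribution in large-scale inference, arXiv:2401.06350.
13. Lepski, O. V. (1991), On a problem of adaptive estimation in Gaussian white noise, *Theory of Probability and Its Applications* 35, 454–466.
14. Martin, R. D. and V. J. Yohai (1986), Influence functionals for time series, *Annals of Statistics* 14, 781–818.
15. Muler, N., D. Peña and V. J. Yohai (2009), Robust estimation for ARMA models, *Annals of Statistics* 37, 816–840.
16. Szemerédi, E. (1969), On sets of integers containing no four elements in arithmetic progression, *Acta Mathematica Academiae Scientiarum Hungaricae* 20, 89–104.
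17. Yang, Y. and R. Sandberg (2026), Subsample-based estimation under dynamic contamination, arXiv:2604.17676.
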